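\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\les}{\lesssim}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\re}{\mathrm{Re}\,}

\title{Testing normality of innovations in random coefficient autoregressions:
an entropy criterion and the optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the normality of the innovations can be tested in the model
$X_t=A_tX_{t-1}+e_t$, where the law of the random coefficient $A_t$ is unknown and
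no residuals are available. Under moment conditions, a consistent test exists if and
only if $\gamma=\E\log|A_t|\le0$ or the differential entropy of $A_t$ is $-\infty$.
One test is consistent in all of these cases, and it keeps its level at every sample
size for every coefficient law. The same criterion decides whether the variance of
normal innovations can be estimated. For regular coefficient laws we also find the
minimax separation rate against densities of smoothness $s$. It is $n^{-2s/(4s+3)}$
if $\gamma<0$ and $n^{-s/(4s+3)}$ if $\gamma=0$. The results are applied to the double
autoregressive model and to explosive models with irregular coefficients.
\end{abstract}

\section{Introduction}\label{Sec:intro}

Normality of the innovations of a time series is usually checked on residuals. For
models of the form $X_t=\mu_t(\theta)+\sigma_t(\theta)e_t$, this approach is justified
in, among others, \cite{KY} and \cite{KL}. \cite{LS} treated the same class with the
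information matrix test of \cite{White}. They left open the case of random coefficient
models, where residuals are hard to obtain. The basic example is
\begin{equation}\label{model}
X_t=A_tX_{t-1}+e_t,
\end{equation}
with independent i.i.d.\ sequences $\{A_t\}$ and $\{e_t\}$ \citep{NQ}. Each observation
contains two new random variables, so in general $e_t$ cannot be recovered even when
both laws are known. Standardizing $X_t$ by its conditional mean and variance gives a
check on the joint normality of $A_t$ and $e_t$, which is a different hypothesis.

Most work on (\ref{model}) concerns the first two moments. A stationary solution exists
when $\gamma=\E\log|A_t|<0$, and the Gaussian quasi-MLE is then consistent \citep{AHS}.
For $\gamma\ge0$, \cite{BHL} showed that it still recovers the mean and variance of
$A_t$, but not the variance of $e_t$. See \cite{LL} for the Gaussian case, and \cite{JR}
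and \cite{FZ} for the corresponding loss of the intercept in explosive ARCH and GARCH
models. Nonparametric inference on random coefficients has been developed for regression
with i.i.d.\ regressors; see \cite{BH}, \cite{BFH} and \cite{HKM}, the minimax
estimation rates of \cite{HM}, and the specification tests of \cite{BrH}. We know of
no earlier normality test for $e_t$ in (\ref{model}) that leaves the law of $A_t$
unspecified, and of no characterization of the cases in which such a test can exist.

This paper gives both. The nonstationary results just cited suggest that the innovation
law is lost once $\gamma\ge0$. We show that it is not lost at $\gamma=0$, and that for
$\gamma>0$ the answer is decided by the entropy of the coefficient. The reason can be
seen from
\[
X_t/X_{t-1}=A_t+e_t/X_{t-1}.
\]
An explosive path shows the innovation about once at each of a geometric sequence of
scales, and each time it is blurred by $A_t$. What survives at one scale depends on how
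rough the law of $A_t$ is at that scale. The sum of these contributions diverges
exactly when the entropy of $A_t$ is $-\infty$. For $\gamma\le0$ we go on to find the
minimax separation rates. Even in the stationary case the rate is slower than the rate
$n^{-2s/(4s+1)}$ for an observed i.i.d.\ sample \citep{Ingster}.

Section \ref{Sec:2} constructs the test and states the results. Section \ref{Sec:3}
applies them to three families of coefficients, and Section \ref{Sec:4} concludes.
All proofs are in the Appendix.

\section{Main results}\label{Sec:2}

We observe $X_0,\dots,X_n$ from (\ref{model}), where $X_0=x_0$ is fixed, $A_t\sim G$ and
$e_t\sim F$. The law of the infinite path is $\PP_{G,F}$, and
$\F_t=\sigma(X_0,\dots,X_t)$. Let $G_x$ be the law of $xA_1$, so that $X_t$ has
conditional law $G_x*F$ given $X_{t-1}=x$. We write $N_\sigma$ for $N(0,\sigma^2)$,
$\varphi_\sigma$ for its density, $\varphi=\varphi_1$, and
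$\wh\mu(\lambda)=\int e^{i\lambda y}\mu(dy)$. The hypotheses are
\[
H_0:\ F=N_\sigma\mbox{ for some }\sigma>0,\ G\mbox{ arbitrary},
\qquad H_1:\ F\mbox{ is not normal}.
\]
The level of our test needs no assumptions. For its power we use the following.
\begin{enumerate}
\item[\bf A1.] $F$ has no atoms, mean zero and finite variance.
\item[\bf A2.] $\E A_1^2<\infty$. If $\gamma=0$, then also $\E(\log|A_1|)^2<\infty$.
\end{enumerate}
The entropy of a law with finite variance is $h=-\int g\log g\in[-\infty,\infty)$ if the
law has a density $g$, and $h=-\infty$ otherwise.

The test checks whether some pair $(G,\sigma)$ is compatible with a list of martingale
restrictions. Let $p(y)=1/\{\pi(1+y^2)\}$, and put $\|\kappa\|_*=\sup_y|\kappa(y)|/p(y)$
for a complex function $\kappa$. For each compact interval in $(0,\infty)$ with rational
endpoints, fix a function $\psi$ such that $\wh\psi$ is real, smooth, supported in the
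interval and equal to one on its middle third. Given a candidate $G$, we use the
following functions $b(x,y)$.
\begin{enumerate}
\item[\bf T1.] $b(x,y)=\one_B(x)e^{iuy/x}$, where $u>0$ is rational and $B$ is an open
interval with rational endpoints whose closure does not contain $0$.
\item[\bf T2.] $b(x,y)=\one\{x\ne0\}\,g(y/x)$, where $g(a)=(1-|a-u|/v)_+$ with rational
$u$ and $v>0$.
\item[\bf T3.] For $\psi$ as above, and $\wh\kappa=Q\wh\psi$ with $Q$ a nonzero
polynomial over $\mathbb Q+i\mathbb Q$,
\[
b(x,y)=\frac1{\|\kappa\|_*\|\psi\|_*}\int\kappa(z-y)\overline{\Psi_x(z)}\,dz,
\qquad \Psi_x=\frac{\psi*G_x}{p*G_x}.
\]
\end{enumerate}
There are countably many such functions, and all satisfy $|b|\le1$. List them as
$b_1,b_2,\dots$, in an order that does not depend on $G$. Let every third one be of type
{\bf T1}, taken in order of height. The height is the largest absolute numerator or
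denominator among the three rational parameters. Define
\begin{align*}
M_{j,n}(G,F)&=\sum_{t=1}^n\Big\{b_j(X_{t-1},X_t)
 -\int b_j(X_{t-1},y)\,(G_{X_{t-1}}*F)(dy)\Big\},\\
V_{j,n}(G,F)&=\sum_{t=1}^n\int|b_j(X_{t-1},y)|^2\,(G_{X_{t-1}}*F)(dy),
\end{align*}
and $\beta(v,a)=3\sqrt{(1+v)\ell}+2\ell$, where $\ell=\log\{8(1+v)/a\}$. For
$\alpha\in(0,1)$, put $\alpha_j=\alpha/\{j(j+1)\}$ and
\[
\C_n=\C_n(\alpha)=\big\{(G,\sigma):\
|M_{j,m}(G,N_\sigma)|<\beta\big(V_{j,m}(G,N_\sigma),\alpha_j\big)
\mbox{ for all }j,m\le n\big\}.
\]
We reject $H_0$ when $\C_n$ is empty. This is the inversion of a confidence sequence, in
the manner of \cite{DR} and \cite{HRMS}.

\begin{theorem}\label{thm_level}
For every $G$, $\sigma>0$ and $x_0$,
\[
\PP_{G,N_\sigma}\big((G,\sigma)\in\C_n\mbox{ for all }n\big)\ge1-\alpha.
\]
Hence the test has level $\alpha$ at every sample size, even if it is repeated after
each observation.
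\end{theorem}

The next theorem is the main result.

\begin{theorem}\label{thm_main}
Suppose that {\bf A1} and {\bf A2} hold.
\begin{enumerate}
\item[(a)] Let $\gamma\le0$ or $h(G)=-\infty$. If $F$ is not normal, then almost surely
$\C_n$ is empty for all large $n$. If $F=N_{\sigma_0}$, then, with $\sup\emptyset=0$,
\[
\sup\{|\sigma-\sigma_0|:(G',\sigma)\in\C_n\}\to0\quad a.s.
\]
\item[(b)] Let $\gamma>0$ and $h(G)>-\infty$. If $h(F)>-\infty$, then
$\PP_{G,F}\ll\PP_{G,N_\sigma}$ for every $\sigma>0$. If moreover $F$ has a positive
density, the two laws are equivalent.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor}
For $G$ satisfying {\bf A2}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\E\log|A_1|\le0$ or $h(G)=-\infty$.
\item[(ii)] Some sequence of tests of a fixed level $\alpha\in(0,1)$ under
$\PP_{G,N_1}$ has power tending to one under $\PP_{G,F}$ for every non-normal $F$
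satisfying {\bf A1}.
\item[(iii)] Some estimator of $\sigma$ is consistent under $\PP_{G,N_\sigma}$ for every
$\sigma>0$.
\end{enumerate}
One test and one estimator serve for all $G$ that satisfy (i).
\end{cor}

\begin{remark}
The condition $h(F)>-\infty$ says that $F$ has finite Kullback--Leibler divergence from
a normal law. It holds for every bounded density with finite variance, and so for all
six alternatives simulated by \cite{LS}. The obstruction in part (b) remains when $G$ is
known and the whole infinite path is observed. By conditioning,
Theorems \ref{thm_level} and \ref{thm_main}(a) also cover a random $X_0$ independent of
$\{(A_t,e_t)\}_{t\ge1}$, such as the stationary start.
\end{remark}

We now ask how small a departure from normality can be detected when $\gamma\le0$. Fix
$s>0$ and $L>2+\int(1+\lambda^2)^se^{-\lambda^2}d\lambda$. Let $\mathcal D(\rho)$ be the
set of densities $f$ with mean zero such that
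\[
\frac{\varphi(y)}L\le f(y)\le Le^{-|y|},\qquad
\int(1+\lambda^2)^s|\wh f(\lambda)|^2d\lambda\le L,\qquad
\inf_{\sigma>0}\|f-\varphi_\sigma\|_2\ge\rho.
\]
Put $\nu=n$ if $\gamma<0$ and $\nu=\sqrt n$ if $\gamma=0$, and let
\[
\rho_n=\nu^{-2s/(4s+3)}.
\]

\begin{theorem}\label{thm_rate}
Let $K_n\to\infty$.
\begin{enumerate}
\item[(a)] There are tests $\phi_n$, depending only on $\alpha$, $s$ and $\{K_n\}$, that
have level $\alpha$ over all of $H_0$ for every $n$ and satisfy
\[
\inf_{f\in\mathcal D(K_n\rho_n)}\E_{G,f}\,\phi_n\to1
\]
for every $G$ with {\bf A2}, $\gamma\le0$ and $\PP(|A_1|=1)<1$.
\item[(b)] If such a $G$ has a density with finite Fisher information, then any tests
$\phi_n$ with $\E_{G,N_1}\phi_n\le\alpha$ satisfy
\[
\limsup_{n\to\infty}\ \inf_{f\in\mathcal D(\rho_n/K_n)}\E_{G,f}\,\phi_n\le\alpha.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bound allows $G$ to be known. The tests in part (a) know neither $G$ nor the
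regime. Thus the loss relative to an observed sample comes from the randomness of the
coefficient, and ignorance of its law costs nothing further in rate.
\end{remark}

\begin{remark}\label{rm_comp}
For $\gamma\le0$ the search over $G$ can be avoided. A function of type {\bf T1} has null
conditional mean $\one_B(x)\wh G(u)e^{-\sigma^2u^2/(2x^2)}$, so $G$ enters through one
number for each $u$. Keep only these functions, and treat each $\wh G(u)$ as a free point
of the unit disc. For given $\sigma$ and $u$, one then checks whether finitely many
discs in the plane have a common point. The proofs of the level, and of the power and
rates for $\gamma\le0$, apply to this version without change.
\end{remark}

\section{Applications}\label{Sec:3}

\subsection{Gaussian coefficients and the DAR(1) model}
Let $G=N(\mu,v)$ with $v>0$. When $F=N(0,\omega)$, the process has the law of the
Gaussian double autoregression
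$X_t=\mu X_{t-1}+\eta_t(\omega+vX_{t-1}^2)^{1/2}$, the third example of \cite{LS}. This
$G$ satisfies {\bf A2} and has finite entropy and Fisher information. The optimal
separation rate for the normality of $e_t$ in (\ref{model}) is therefore
$n^{-2s/(4s+3)}$ for $\gamma<0$ and $n^{-s/(4s+3)}$ for $\gamma=0$. For $\gamma>0$ there
is no consistent test. By Corollary \ref{cor}, $\omega$ is consistently estimable exactly
when $\gamma\le0$. This includes the boundary, although the limit of the centered and
averaged log-likelihood there does not depend on $\omega$ \citep{BHL}.

\subsection{Singular coefficients}
If $G$ is not absolutely continuous, then $h(G)=-\infty$, and under {\bf A2} the test is
consistent for every value of $\gamma$. This covers ordinary autoregressions and
coefficients with finitely many values. It also covers the Cantor distribution on
$[2,3]$, for which the coefficient has no atoms and $|X_t|$ grows faster than $2^t$.

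\subsection{Coefficient densities with a pole}
The dividing line lies inside the absolutely continuous laws. For $b>0$, let $G$ have
density
\[
g(2+a)=\frac{b}{a\,|\log a|^{1+b}},\qquad 0<a<1/e.
\]
Then $\gamma>0$, and $g\log g$ is of order $1/(a|\log a|^b)$ as $a\downarrow0$. Hence
normality of the innovations is consistently testable if and only if $b\le1$.

\section{Concluding remarks}\label{Sec:4}
For the first-order random coefficient autoregression, we have characterized the
coefficient laws under which normality of the innovations can be tested, given one test
for all of them, and found the optimal rates in the two recurrent regimes for regular
coefficients. The results are theoretical. The boundaries $\beta$ are conservative, we
report no simulations, and outside Remark \ref{rm_comp} we give no efficient algorithm
for the search over $G$. Higher-order models, dependence between $A_t$ and $e_t$, and
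rates in the explosive case with $h(G)=-\infty$ are not treated here.

\section{Appendix}
We write $a\les b$ if $a\le Cb$ for a constant $C$, and $A,e$ for generic copies of
$A_t,e_t$. Put $S_t=\sum_{j\le t}\log|A_j|$. For a function $\kappa$, put
$\kappa_r(y)=\kappa(y/r)/r$. For densities $q_1,q_2$, the Cauchy--Schwarz inequality
gives $|a_1*a_2|^2\le(q_1*q_2)\{(|a_1|^2/q_1)*(|a_2|^2/q_2)\}$, and hence
\begin{equation}\label{CS}
\int\frac{|a_1*a_2|^2}{q_1*q_2}\le\int\frac{|a_1|^2}{q_1}\int\frac{|a_2|^2}{q_2}.
\end{equation}
The same holds, with last factor one, if $a_2=q_2$ is any probability measure. The facts
used about random walks are in \citet[Chapters XI, XII and XVIII]{Feller}.

\subsection{Proof of Theorem \ref{thm_level} and preliminary lemmas}

\begin{lm}\label{lm_mart}
For all $G,F,j$ and $a\in(0,1)$,
\[
\PP_{G,F}\big(|M_{j,n}(G,F)|\ge\beta(V_{j,n}(G,F),a)\mbox{ for some }n\big)\le a.
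\]
\end{lm}
\begin{proof}
Let $Y_n$ be plus or minus the real or imaginary part of $M_{j,n}$. It is a martingale
with increments bounded by $2$ and predictable variation at most $V_{j,n}$. By the
inequality of \cite{Freedman},
\[
\PP\big(Y_n\ge\sqrt{2v\ell}+4\ell/3\mbox{ and }V_{j,n}\le v\mbox{ for some }n\big)
\le e^{-\ell}.
\]
Apply this with $v=2^k$ and $\ell=\log(2^{k+2}/a)$, for all $k\ge1$ and the four choices
of $Y$. The probabilities sum to at most $a$. Outside these events, choose $k$ with
$2^{k-1}\le1+V_{j,n}<2^k$, and use $2\sqrt2<3$ and $4\sqrt2/3<2$.
\end{proof}

\begin{lm}\label{lm_cont}
For fixed data, $M_{j,m}(G,N_\sigma)$ and $V_{j,m}(G,N_\sigma)$ are jointly continuous in
$G$, for weak convergence, and in $\sigma\in[0,\infty)$. Here $N_0=\delta_0$.
\end{lm}
\begin{proof}
The law $G_x*N_\sigma$ is weakly continuous in $(G,\sigma)$, which settles types
{\bf T1} and {\bf T2}. For {\bf T3}, $\Psi_x(z)$ is continuous in $G$ and bounded by
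$\|\psi\|_*$. By dominated convergence $b(x,y)$ is jointly continuous in $(G,y)$, and
the claim follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm_level}}\\
Apply Lemma \ref{lm_mart} with $a=\alpha_j$ and sum over $j$. By Lemma \ref{lm_cont},
$\C_n$ is open in a separable space. Its emptiness can therefore be checked on a fixed
countable dense set, and the test is measurable. \hfill$\Box$

\medskip
The next lemma uses the classical device of sampling at ladder epochs; see \cite{BBE}.

\begin{lm}\label{lm_visit}
Suppose that {\bf A2} holds, $\gamma\le0$ and $\PP(|A|=1)<1$. For $\eta,L'>0$ there are
$M,c>0$ such that, for all large $n$ and all $F$ with $\E|e|\le L'$,
\[
\PP_{G,F}\big(\#\{t\le n-2:|X_t|\le M\}\ge c\nu\big)\ge1-\eta.
\]
\end{lm}
\begin{proof}
Let $\tau_0=0$, and let $\tau_k$ be the first $t>\tau_{k-1}$ with
$|A_{\tau_{k-1}+1}\cdots A_t|<1$. Denote this absolute product by $a_k$. If $\gamma<0$,
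then $\E\tau_1<\infty$. If $\gamma=0$, then $\PP(\tau_1>n)\les n^{-1/2}$. In both cases
$\E\min(\tau_1,n)\les n/\nu$ and $\E\log\tau_1<\infty$.

For $\tau_{k-1}<j\le\tau_k$ we have $|A_{j+1}\cdots A_{\tau_k}|\le1$. Hence
$\E[\,|X_{\tau_k}|\mid A_1,A_2,\dots]\le Y_k$, where $Y_0=|x_0|$ and
$Y_k=a_kY_{k-1}+L'(\tau_k-\tau_{k-1})$. This recursion has i.i.d.\ coefficients, with
$a_k<1$ and $\E\log\tau_1<\infty$, so $Y_k$ converges in distribution. Thus
$\{X_{\tau_k}\}$ is tight, uniformly in $F$.

Take $k=\lceil2c\nu\rceil$. Then $\PP(\tau_k>n-2)\le k\E\min(\tau_1,n)/(n-1)\le\eta/2$
if $c$ is small and $n$ is large. If $M$ is large, Markov's inequality shows that at least
half of $X_{\tau_1},\dots,X_{\tau_k}$ lie in $[-M,M]$ with probability at least
$1-\eta/2$.
\end{proof}

Under {\bf A1} and {\bf A2}, it follows that
\begin{equation}\label{rec}
\liminf_t|X_t|<\infty\quad a.s.\qquad\mbox{if }\gamma\le0.
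\end{equation}
Only the case $|A|\equiv1$ is not covered by the lemma. In that case, $X_t$ sampled at
the returns of $A_1\cdots A_t$ to $1$ is a random walk with integrable centered steps,
and so is recurrent. For the explosive case we use Theorems 3.1 and 3.2 of \cite{BHL}.
Under {\bf A1} and {\bf A2} they give a random variable $W$ such that
\begin{equation}\label{expl}
e^{-S_t}|X_t|\to W\in(0,\infty)\quad a.s.\qquad\mbox{if }\gamma>0.
\end{equation}

\subsection{Proofs for Theorem \ref{thm_main}(a)}

For $r>0$ define a norm by $\|q\|_{(r)}^2=\int|q|^2/(p_r*G)$. We have $p_r*p_r=p_{2r}$
and $p_{r'}\le\max(r/r',r'/r)p_r$. Together with (\ref{CS}), these give
\begin{equation}\label{norm}
\|q\|_{(r)}^2\le\max(r/r',r'/r)\|q\|_{(r')}^2,\qquad
\|\kappa_r*q\|_{(r)}\le\sqrt2\,\|\kappa\|_*\|q\|_{(r)}.
\end{equation}
If $\wh\kappa$ is $C^2$ with compact support, Fourier inversion gives
\begin{equation}\label{star}
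\|\kappa\|_*\le\|\wh\kappa\|_1+\|\wh\kappa''\|_1.
\end{equation}
For $\psi$ as in {\bf T3}, put
\[
\En_\psi(x)=\int\frac{|\psi*G_x|^2}{p*G_x}.
\]
A change of variables shows that $\En_\psi(x)=\|\psi_r*G\|_{(r)}^2$ with $r=1/|x|$. For
$x<0$ this uses $\psi(-y)=\overline{\psi(y)}$.

Fix $\delta>0$ and let $r_k=e^{-k\delta}$. Choose $\eta$ such that $\wh\eta$ is smooth,
nonnegative, supported in $[e^{-\delta},e^\delta]$, and
$\sum_{k\in\mathbb Z}\wh\eta(r_k\lambda)=1$ for $\lambda>0$. Put
\[
w_k=\|\eta_{r_k}*G\|_{(r_k)}^2\le\|\eta\|_*^2.
\]
The next lemma is a Littlewood--Paley estimate, in the spirit of the description of the
class $L\log L$ by \cite{Stein}.

\begin{lm}\label{lm_LP}
If $\E A^2<\infty$ and $\sum_{k\ge0}w_k<\infty$, then $h(G)>-\infty$.
\end{lm}
\begin{proof}
The function $u(y,r)=(p_r*G)(y)$ is positive and harmonic, so
$\Delta(u\log u)=|\nabla u|^2/u$. Locally uniformly in $r>0$, it lies between two
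positive multiples of $p(y)$, and its first and second derivatives are bounded by a
multiple of $u$. We may therefore differentiate $\Phi(r)=\int u\log u\,dy$ under the
integral, and the term $\partial_y^2(u\log u)$ integrates to zero. Thus
\[
\Phi''(r)=\int\frac{|\nabla u|^2}u\,dy=r^{-2}\|\zeta_r*G\|_{(r)}^2,
\qquad \wh\zeta(\lambda)=2\lambda_+e^{-\lambda}.
\]
The second equality holds because $r(-\partial_r+i\partial_y)u=\zeta_r*G$.

We have $\zeta_r=\sum_k\zeta_r*\eta_{r_k}$ uniformly, since the Fourier transforms
converge in $L^1$. Let $\chi\in C_c^\infty(0,\infty)$ equal one on the support of
$\wh\eta$, and put $\theta_k=r/r_k$. Then
$\zeta_r*\eta_{r_k}=\kappa_{r_k}*\eta_{r_k}$, where
$\wh\kappa(\lambda)=\wh\zeta(\theta_k\lambda)\chi(\lambda)$. By (\ref{star}),
$\|\kappa\|_*\les\min(\theta_k,\theta_k^{-1})$. Both parts of (\ref{norm}) and the
Cauchy--Schwarz inequality now give
\[
\|\zeta_r*G\|_{(r)}^2
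\les\Big(\sum_k\min(\theta_k,\theta_k^{-1})^{1/2}w_k^{1/2}\Big)^2
\les\sum_k\min(\theta_k,\theta_k^{-1})^{1/2}w_k.
\]
Integrating against $dr/r$, we obtain
\[
\int_0^1r\Phi''(r)\,dr\les\sum_{k\ge0}w_k+\sum_{k<0}r_k^{-1/2}w_k<\infty.
\]
By Taylor's formula at $r=1$, $\Phi$ is bounded above on $(0,1]$. The relative entropy of
$p_r*G$ with respect to $p$ equals $\Phi(r)-\int u\log p$, so it is also bounded. Relative
entropy is weakly lower semicontinuous. Hence $G$ has finite relative entropy with
respect to $p$, and $h(G)>-\infty$.
\end{proof}

\begin{lm}\label{lm_div}
Suppose that {\bf A1} and {\bf A2} hold, $\gamma>0$ and $h(G)=-\infty$. Then
$\sum_t\En_\psi(X_t)=\infty$ almost surely, for every $\psi$ in {\bf T3}.
\end{lm}
\begin{proof}
Choose $\lambda_0,\delta>0$ with $\wh\psi=1$ on
$[\lambda_0e^{-3\delta},\lambda_0e^{3\delta}]$, and define $w_k$ with this $\delta$. If
$|\log(\lambda_0|x|)-k\delta|\le2\delta$ and $r=1/|x|$, then
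$\eta_{r_k}=\eta_{r_k}*\psi_r$. For such $x$, (\ref{norm}) gives $w_k\les\En_\psi(x)$.
By (\ref{expl}), this applies for all large $t$ to $x=X_t$ and
$k=\lfloor S_t/\delta\rfloor+j$, where $j=\lfloor\log(\lambda_0W)/\delta\rfloor+1$. Since
$j$ takes countably many values, it suffices to prove that, for each fixed integer $j$,
\begin{equation}\label{sumw}
\sum_tw_{\lfloor S_t/\delta\rfloor+j}=\infty\quad a.s.
\end{equation}

Suppose that $G$ has an atom at $a$. As $r\to0$, we have
$r(\eta_r*G)(a+rz)\to G\{a\}\eta(z)$ and $r(p_r*G)(a+rz)\to G\{a\}p(z)$. By Fatou's lemma,
$\liminf_{k\to\infty}w_k\ge G\{a\}\int|\eta|^2/p>0$, which gives (\ref{sumw}).

Otherwise the walk $S_t$ is nonarithmetic, with mean step $\gamma\in(0,\infty)$. Let
$Z_k$ count its visits to $[k\delta,(k+1)\delta)$. Blackwell's renewal theorem gives
$\E Z_k\to\delta/\gamma$. The strong Markov property gives
$\E Z_k\le\PP(Z_k\ge1)\,\E\#\{t\ge0:|S_t|<\delta\}$, and the last factor is finite. So
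$\PP(Z_k\ge1)\ge c>0$ for large $k$. By Lemma \ref{lm_LP}, $\sum_{k\ge0}w_k=\infty$. The
ratios
\[
\sum_{k=0}^mw_{k+j}\one\{Z_k\ge1\}\Big/\sum_{k=0}^mw_{k+j}
\]
lie in $[0,1]$ and have mean at least $c-o(1)$. By the reverse Fatou lemma, their upper
limit is positive with positive probability. Hence the series in (\ref{sumw}) diverges
with positive probability. Its divergence is an exchangeable event, so the
Hewitt--Savage law completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm_main}(a)}\\
Let $(G,F)$ be the true pair. By Lemma \ref{lm_mart}, almost surely each $j$ has an
$a_j>0$ with
\begin{equation}\label{true}
|M_{j,m}(G,F)|\le\beta(V_{j,m}(G,F),a_j)\quad\mbox{for all }m.
\end{equation}
Note that $\beta(v,a)$ is increasing in $v$ and is $o(v)$ as $v\to\infty$. We show that,
outside one null set, the following holds: if $(G^{(k)},\sigma_k)\in\C_{n_k}$,
$n_k\to\infty$ and $\sigma_k\to\sigma\in[0,\infty]$, then $\sigma<\infty$ and
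$F=N_\sigma$. Both assertions then follow from the compactness of $[0,\infty]$.

\smallskip\noindent{\it The case $\gamma\le0$.}
By (\ref{rec}), the path has a finite limit point. Let $B,B'$ be rational open intervals
with $\inf_{x\in B}(G_x*F)(B')>0$. By the conditional Borel--Cantelli lemma, infinitely
many visits to $B$ almost surely imply infinitely many visits to $B'$. The map
$x\mapsto(G_x*F)(B')$ is lower semicontinuous. So if $x$ is a limit point, so is every
point of the support of $G_x*F$. This support is infinite by {\bf A1}. Hence there are
limit points with $0<|x_1|<|x_2|$.

Pass to a subsequence along which $\wh{G^{(k)}}(u)\to c(u)$ for all rational $u>0$. With
$e^{-\infty}=0$, put
\[
R_u(x)=\wh G(u)\wh F(u/x)-c(u)e^{-\sigma^2u^2/(2x^2)}.
\]
Let $k\to\infty$ in the constraints of type {\bf T1}, and compare with (\ref{true}). If
$B$ is visited infinitely often, the average of $R_u(X_t)$ over the visits to $B$ tends
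to zero. Since $R_u$ is continuous away from $0$ and $B$ may be arbitrarily short,
$R_u(x_1)=R_u(x_2)=0$.

Taking $u$ small shows that $\sigma<\infty$. The function
$R(\lambda)=\wh F(\lambda)e^{\sigma^2\lambda^2/2}$ then satisfies $R(u/x_1)=R(u/x_2)$ for
small rational $u>0$. By continuity and conjugation,
$R(\lambda)=R(\lambda x_1/x_2)$ for all small real $\lambda$. Iteration gives $R=1$ near
zero. Thus $F$ has the moments of $N_\sigma$, and $F=N_\sigma$.

\smallskip\noindent{\it The case $\gamma>0$ and $h(G)=-\infty$.}
Pass to a subsequence along which $G^{(k)}$ converges vaguely to a subprobability $G'$.
For $g$ as in {\bf T2} and $x\ne0$, the null conditional mean of $g(X_t/x)$ converges to
$\int g\,d(G'*N_{\sigma/|x|})$ if $\sigma<\infty$, and to zero otherwise. Let
$k\to\infty$ in the constraint, compare with (\ref{true}), divide by $m$, and let
$m\to\infty$. Since $|X_t|\to\infty$, we get
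$\int g\,dG=\one\{\sigma<\infty\}\int g\,dG'$. These functions $g$ determine a measure,
so $\sigma<\infty$ and $G^{(k)}\to G$ weakly. By Lemma \ref{lm_cont},
\begin{equation}\label{limit}
|M_{j,m}(G,N_\sigma)|\le\beta(V_{j,m}(G,N_\sigma),\alpha_j)\quad\mbox{for all }j,m.
\end{equation}

Suppose that $F\ne N_\sigma$. The function $D=\wh F-\wh{N_\sigma}$ is $C^2$ by {\bf A1},
and it has no zero on some nondegenerate compact interval $B\subset(0,\infty)$. Take
$\psi$ with $\wh\psi$ supported in the interior of $B$. Take a smooth $\chi$ supported in
$B$ and equal to one on the support of $\wh\psi$. Polynomials over
$\mathbb Q+i\mathbb Q$ are dense in $C^2(B)$. By (\ref{star}), we can choose $Q$ so close
to $1/D$ that the function $\epsilon$ defined by $\wh\epsilon=\chi(QD-1)$ has
$\|\epsilon\|_*\le1/4$. For $\wh\kappa=Q\wh\psi$ we then have
\[
\kappa*(F-N_\sigma)=\psi+\epsilon*\psi.
\]
Let $b_j$ be the corresponding function of type {\bf T3}, and put
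$c=1/(\|\kappa\|_*\|\psi\|_*)$. Apply the Cauchy--Schwarz inequality and (\ref{norm}),
with $r=1$ and $G_x$ in place of $G$. This gives
\[
\re\int b_j(x,y)\,\{G_x*(F-N_\sigma)\}(dy)
=c\,\En_\psi(x)+c\,\re\int(\epsilon*\psi*G_x)\overline{\Psi_x}
\ge\frac c2\,\En_\psi(x).
\]
Also $|b_j(x,y)|^2\les\int p(z-y)|\Psi_x(z)|^2dz$. The inequality
$p(z-y)\le2(1+y^2)p(z)$ shows that $p*F'\les p$ for any $F'$ with finite second moment.
Hence $\int|b_j(x,\cdot)|^2d(G_x*F')\les\En_\psi(x)$ for $F'=F$ and for $F'=N_\sigma$.

By Lemma \ref{lm_div}, $\Sigma_m=\sum_{t<m}\En_\psi(X_t)\to\infty$. By (\ref{true}) and
(\ref{limit}), both $M_{j,m}(G,N_\sigma)$ and $M_{j,m}(G,F)$ are $o(\Sigma_m)$. But the
real part of their difference is at least $c\Sigma_m/2$. This contradiction shows that
$F=N_\sigma$. Only countably many null sets were used, and none depends on $\sigma$.
\hfill$\Box$

\subsection{Proofs for Theorem \ref{thm_main}(b) and Corollary \ref{cor}}

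Let $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$, and let $I$ denote Fisher information. Let
$Z,Z'$ be standard normal variables, independent of each other and of everything else.
Put $i_G(\tau)=I(A+\sqrt\tau Z)$, which is nonincreasing in $\tau$, and define $i_F$ in
the same way. Put $J(\tau)=\tau i_G(\tau)$. For any $Y$ with finite variance, de Bruijn's
identity in integral form \citep{Barron} states that
\begin{equation}\label{deB}
h(Y+Z)-h(Y)=\frac12\int_0^1I(Y+\sqrt\tau Z)\,d\tau.
\end{equation}

\begin{lm}\label{lm_hell}
Suppose that $G$ and $F$ have finite variances, $h(F)>-\infty$ and $\sigma>0$. There is a
finite measure $\mu$ on $(0,1]$ such that
\[
H^2(G_x*F,G_x*N_\sigma)\le\int J(a/x^2)\,\mu(da)\qquad\mbox{for all }x\ne0.
\]
\end{lm}
\begin{proof}
Let $q$ be the density of $xA+e$, and put $\Delta_F(x)=h(xA+e+Z)-h(xA+e)$. This is the
expected relative entropy of $q(\cdot-Z)$ with respect to $q*\varphi$. Relative entropy
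dominates $H^2$, so $\E H^2(q(\cdot-Z),q(\cdot-Z'))\le4\Delta_F(x)$. By Plancherel's
theorem,
\[
H^2(q,q(\cdot-y))=\frac1\pi\int(1-\cos y\lambda)\,|\wh{\sqrt q}(\lambda)|^2d\lambda.
\]
Now $\E\cos\{(Z-Z')\lambda\}=e^{-\lambda^2}$ and
$1-\cos y\lambda\les(1+y^2)(1-e^{-\lambda^2})$. Hence
$H^2(q,q(\cdot-y))\les(1+y^2)\Delta_F(x)$. By convexity of $H^2$, we get
$H^2(G_x*F,G_x*F*N_\sigma)\les\Delta_F(x)$. The same argument applies with $F$ and
$N_\sigma$ exchanged. Therefore
\[
H^2(G_x*F,G_x*N_\sigma)\les\Delta_F(x)+\Delta_{N_\sigma}(x).
\]

To bound $\Delta_F$, let $q^\tau$ be the density of $xA+e+\sqrt\tau Z$. The identity of
\cite{McKean} and an integration by parts give
\[
-\frac d{d\tau}I(q^\tau)=\int q^\tau\{(\log q^\tau)''\}^2
=\int\frac{\{(q^\tau)''\}^2}{q^\tau}-\frac13\int\frac{\{(q^\tau)'\}^4}{(q^\tau)^3}.
\]
Write $q^\tau$ as the convolution of the densities of $xA+\sqrt{\tau/2}\,Z$ and
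$e+\sqrt{\tau/2}\,Z'$, and put one derivative on each factor. Then (\ref{CS}) yields
\[
-\frac d{d\tau}I(q^\tau)\le x^{-2}\,i_G\big(\tau/(2x^2)\big)\,i_F(\tau/2).
\]
This product bound on second-order Fisher information appears in \cite{LT} and
\cite{Bobkov}. Also $I(q^1)\le I(xA+Z)=J(x^{-2})$. By (\ref{deB}) and Tonelli's theorem,
\[
2\Delta_F(x)=I(q^1)-\int_0^1\tau\frac d{d\tau}I(q^\tau)\,d\tau
\le J(x^{-2})+2\int_0^1J\big(\tau/(2x^2)\big)\,i_F(\tau/2)\,d\tau.
\]
The function $i_F$ is integrable on $(0,1)$, by (\ref{deB}) and $h(F)>-\infty$. The same
bound holds for $N_\sigma$, and the lemma follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm_main}(b)}\\
We use the extension of Kakutani's theorem by Kabanov, Liptser and Shiryaev; see
\citet[Section VII.6]{Shiryaev}. If two Markov laws $\PP',\PP$ have the same starting
point and kernels $Q'_x\ll Q_x$, then $\PP'\ll\PP$ if and only if
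$\sum_tH^2(Q'_{X_t},Q_{X_t})<\infty$ $\PP'$-almost surely. Here $G_x*F$ has a density and
$G_x*N_\sigma$ has a positive density, so the criterion applies.

Since $\gamma>0$, the expected number of visits of $S_t$ to $[k,k+1)$ is bounded in $k$.
By the monotonicity of $i_G$, uniformly in $a\in(0,1]$,
\[
\E\sum_t\one\{S_t\ge0\}J(ae^{-2S_t})
\les\sum_{k\ge0}ae^{-2k}i_G(ae^{-2k-2})\les\int_0^1i_G(\tau)\,d\tau.
\]
The last integral is finite, by (\ref{deB}) and $h(G)>-\infty$. Hence, almost surely,
\[
\sum_t\one\{S_t\ge0\}\int J(ae^{-2S_t}/l)\,\mu(da)<\infty
\quad\mbox{for every integer }l\ge1.
\]
By (\ref{expl}) there is a random integer $l$ such that $S_t\ge0$ and
$l^{-1}\le X_t^2e^{-2S_t}\le l$ for all large $t$. For these $t$, monotonicity gives
$J(a/X_t^2)\le l^2J(ae^{-2S_t}/l)$. By Lemma \ref{lm_hell}, the Hellinger series converges
$\PP_{G,F}$-almost surely, so $\PP_{G,F}\ll\PP_{G,N_\sigma}$. The same proof shows that it
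converges $\PP_{G,N_\sigma}$-almost surely. This gives the reverse relation when $F$ has
a positive density. \hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{cor}}\\
Suppose that (i) holds. Then (ii) follows from Theorems \ref{thm_level} and
\ref{thm_main}(a). For (iii), let $k_n$ be the least $k\ge2$ for which $\C_n(1/k)$ is not
empty. It exists because $\beta(v,a)\to\infty$ as $a\to0$. Let $\hat\sigma_n$ be the
second coordinate of the first point of $\C_n(1/k_n)$ in a fixed dense sequence. The
sequence $k_n$ is nondecreasing, and under $H_0$ it is almost surely bounded by Theorem
\ref{thm_level}. So it is eventually constant, and Theorem \ref{thm_main}(a) shows that
$\hat\sigma_n$ is strongly consistent.

If (i) fails, $\PP_{G,N_1}$ is equivalent to $\PP_{G,F}$ for logistic $F$ and for $F=N_2$.
The first equivalence excludes (ii), and the second excludes (iii). \hfill$\Box$

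\subsection{Proofs for Theorem \ref{thm_rate}}

\noindent{\bf Proof of Theorem \ref{thm_rate}(a)}\\
We may assume that $1\le K=K_n\le\log n$ for large $n$. For each of the two values
$\nu=n$ and $\nu=\sqrt n$, put
\[
T=\nu^{2/(4s+3)},\qquad \Lambda=\lceil T^{1/10}\rceil,\qquad m=\lfloor\nu/(KT)\rfloor.
\]
Let $\xi_t$ be the indicator that $t\le n$ is one of the first $m$ times at which
$|X_{t-1}|\le1/(\sqrt KT)$. It is $\F_{t-1}$-measurable. In the complex space
$L^2[\Lambda,T]$, with norm $\|\cdot\|$, put
\[
Z_t(\lambda)=\xi_te^{i\lambda X_t},\qquad U=\re\sum_{l<t}\langle Z_l,Z_t\rangle.
\]
The test rejects if $\C_n(\alpha/2)$ is empty. For $n\ge n_0$, chosen below, it also
rejects if $\C_n(\alpha/2)$ contains no pair with $\sigma<K^{-1/2}$ and, for either value
of $\nu$, we have $U>m\sqrt{KT}$.

\smallskip\noindent{\it Step 1: decomposition and level.}
Let the innovations have density $f$, and put $v=\|\wh f\|$. Let
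$\mu_t=\E[Z_t|\F_{t-1}]=\xi_t\wh G(\lambda X_{t-1})\wh f(\lambda)$ and $D_t=Z_t-\mu_t$.
Then $U=U_1+U_2+U_3$, where
\[
U_1=\re\sum_{l<t}\langle\mu_l,\mu_t\rangle,\qquad
U_2=\re\sum_{l<t}\langle D_l,\mu_t\rangle,\qquad
U_3=\re\sum_{l<t}\langle Z_l,D_t\rangle.
\]
The conditional density of $X_t$ is at most $\|f\|_\infty$. So for
$\F_{t-1}$-measurable $g$, Plancherel's theorem gives
\begin{equation}\label{planch}
\E\big[|\langle g,D_t\rangle|^2\,\big|\,\F_{t-1}\big]\le2\pi\|f\|_\infty\,\xi_t\|g\|^2.
\end{equation}
Doob's inequality gives $\E\max_t\|\sum_{l\le t}Z_l\|^2\les mT+m^2v^2$. Since $U_3$ is a
sum of martingale differences,
\begin{equation}\label{U3}
\E U_3^2\les\|f\|_\infty\,m^2(T+mv^2).
\end{equation}

Under $H_0$ with $\sigma\ge K^{-1/2}$, we have $\|f\|_\infty\le\sqrt K$,
$v^2\le Te^{-\Lambda^2/K}$ and $|U_1+U_2|\le m^2\sqrt Tv$. Here $v$ tends to zero faster
than any power of $n$. Hence $\PP(U>m\sqrt{KT})\les K^{-1/2}$ for large $n$, uniformly in
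$G$, $x_0$ and these $\sigma$. Choose $n_0$ so that this probability is at most
$\alpha/4$ for $n\ge n_0$ and both values of $\nu$. If $\sigma<K^{-1/2}$, rejection
implies that the true pair is outside $\C_n(\alpha/2)$. In both cases
Theorem \ref{thm_level} shows that the level is at most $\alpha$.

From now on $G$ is as in the theorem, $\nu$ is the value belonging to $G$, and
$f\in\mathcal D(K\rho_n)$. All bounds are uniform in $f$.

\smallskip\noindent{\it Step 2: an event of high probability.}
Put $u=1/\Lambda$ and $B_k=(1/(k+1),1/k)$ for $1\le k\le\Lambda^2$. The associated
functions of type {\bf T1} have height at most $\Lambda^2+1$. Their indices are therefore
$O(\Lambda^{12})=o(n)$. Let $n_k=\#\{t<n:X_t\in B_k\}$. Let $\Omega_n$ be the event that
$\sum_t\xi_t=m$, that $n_k\ge\nu\Lambda^{-5}$ for all $k\le\Lambda^2$, and that the
martingale $M_{j,n}(G,f)$ for each $(u,B_k)$ is at most $\beta(n_k,1/n)$ in modulus. We
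claim that $\PP(\Omega_n)\to1$.

The last condition fails with probability at most $\Lambda^2/n$, by Lemma \ref{lm_mart}.
For the first two, fix $\eta>0$ and take $M$ from Lemma \ref{lm_visit}. If $|x|\le M$, the
density of $G_x*f$ on $[-1,1]$ is at least $\E\varphi(1+M|A|)/L$. Hence there is $c>0$
such that, with probability at least $1-\eta$,
\[
\sum_{t=1}^{n-1}\PP(X_t\in B|\F_{t-1})\ge c\nu|B|
\quad\mbox{for all intervals }B\subset[-1,1].
\]
The process $\exp\sum_t\{\PP(X_t\in B|\F_{t-1})/2-\one_B(X_t)\}$ is a supermartingale. So
the probability that the display holds while $B$ has fewer than $c\nu|B|/4$ visits is at
most $e^{-c\nu|B|/4}$. Apply this to the $B_k$, whose lengths are at least
$\Lambda^{-4}/2$, and to $\{|x|\le1/(\sqrt KT)\}$. Since $\eta$ is arbitrary, the claim
follows.

\smallskip\noindent{\it Step 3: low frequencies.}
Suppose that $\Omega_n$ occurs and that $(G',\sigma)\in\C_n(\alpha/2)$. Put
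\[
R(\lambda)=\wh G(u)\wh f(\lambda)-\wh{G'}(u)e^{-\sigma^2\lambda^2/2},
\qquad\delta_n=\Lambda^3/\sqrt\nu.
\]
The average of $R(u/X_t)$ over the visits to $B_k$ is $O(\sqrt{\log n/n_k})$, and so is at
most $\delta_n$ in modulus for large $n$. By the intermediate value theorem, each interval
$(k/\Lambda,(k+1)/\Lambda)$ contains a point where $|\re R|\le\delta_n$. It also contains
one where $|\mathrm{Im}\,R|\le\delta_n$.

We have $\wh G(u)\to1$, and $\wh f$ is uniformly close to one on a fixed neighborhood of
zero. Using one of the above points near a fixed small $\lambda>0$, we see that
$\sigma\les1$. Since $f\le Le^{-|y|}$, every derivative of $R$ is then uniformly bounded.
Fix an integer $d$ with $\Lambda^{-d}\le\delta_n$. For $\lambda\in[0,\Lambda]$, apply
Lagrange interpolation to the real and imaginary parts of $R$. As nodes, use the points
from $d$ alternate intervals near $\lambda$. They are at least $1/\Lambda$ apart and lie
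within $O(1/\Lambda)$ of $\lambda$. This gives
$|R(\lambda)|\les\delta_n+\Lambda^{-d}\les\delta_n$. Since
$R(\lambda)-R(0)e^{-\sigma^2\lambda^2/2}=\wh G(u)\{\wh f(\lambda)-e^{-\sigma^2\lambda^2/2}\}$,
we conclude that
\[
\sup_{|\lambda|\le\Lambda}|\wh f(\lambda)-e^{-\sigma^2\lambda^2/2}|\les\delta_n.
\]

The bound $f\ge\varphi/L$ gives $|\wh f(1)|\le1-(1-e^{-1/2})/L$. So $\sigma$ is bounded
away from zero, and in particular $\sigma\ge K^{-1/2}$ for large $n$. Now split the
Plancherel integral at $\Lambda$ and $T$. For some $c>0$,
\[
K^2T^{-2s}\le\|f-\varphi_\sigma\|_2^2
\les\Lambda\delta_n^2+v^2+T^{-2s}+e^{-c\Lambda^2}.
\]
Since $\nu=T^{2s+3/2}$, we have $\Lambda\delta_n^2=\Lambda^7/\nu=o(T^{-2s})$. Thus, for a
constant $c_0>0$ and all large $n$,
\begin{equation}\label{signal}
v^2\ge c_0K^2T^{-2s}.
\end{equation}
If $f$ violates (\ref{signal}), then $\C_n(\alpha/2)$ is empty on $\Omega_n$, and the test
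rejects. It remains to show that $\PP(U>m\sqrt{KT})\to1$ when $f$ satisfies
(\ref{signal}).

\smallskip\noindent{\it Step 4: high frequencies.}
By (\ref{signal}), $mv^2\gtrsim K\sqrt T$. If $\xi_t=1$, then
$|\lambda X_{t-1}|\le K^{-1/2}$ on $[\Lambda,T]$, so $\wh G(\lambda X_{t-1})\to1$
uniformly. Hence $U_1\ge m^2v^2/5$ on $\Omega_n$ for large $n$. By (\ref{U3}),
$U_3=o_P(m^2v^2)$.

For $U_2$, consider the martingales
$Y_t(z)=\langle\sum_{l\le t}D_l,e^{i\lambda z}\wh f\rangle$. Then
$U_2=\re\sum_t\xi_t\int Y_{t-1}(aX_{t-1})\,G(da)$, and so
\[
|U_2|\le m\int\Big\{\max_t|Y_t(0)|+\int_{|z|\le|a|/T}\max_t|Y_t'(z)|\,dz\Big\}G(da).
\]
By (\ref{planch}) and Doob's inequality, $\E\max_t|Y_t(0)|\les\sqrt m\,v$ and
$\E\max_t|Y_t'(z)|\les\sqrt m\,Tv$. Thus $\E|U_2|\les m^{3/2}v=o(m^2v^2)$. With
probability tending to one, $U\ge m^2v^2/6\gtrsim mK\sqrt T$, which exceeds $m\sqrt{KT}$
for large $n$. \hfill$\Box$

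\medskip
\noindent{\bf Proof of Theorem \ref{thm_rate}(b)}\\
We use random sign perturbations, as in \cite{Ingster}, and stop the likelihood ratio to
control the dependence. Write $\PP_0=\PP_{G,N_1}$ and $\theta(x)=1/(1+|x|)$.

\smallskip\noindent{\it Step 1: time spent near the origin.}
We claim that
\begin{equation}\label{clock}
\E_0\sum_{t<n}\theta(X_t)\les\nu.
\end{equation}
This is trivial for $\gamma<0$, so let $\gamma=0$. Given the coefficients, $X_t$ is normal
with standard deviation at least $e^{R_t}$, where $R_t=\max_{1\le j\le t}(S_t-S_j)$.
Splitting at $|X_t|=e^{R_t/2}$ gives $\E_0\theta(X_t)\le3\E e^{-R_t/2}$. By time reversal,
$R_t$ has the law of $\max_{0\le j<t}S_j$. Hence, for $z\ge0$,
$\sum_{t=1}^n\PP(R_t\le z)=\E\min(\tau(z),n)$, where $\tau(z)$ is the first time that
$S_t>z$. This time is a sum of ascending ladder intervals, whose expected number is
$O(1+z)$. Wald's identity gives $\E\min(\tau(z),n)\les(1+z)\sqrt n$. Integrating against
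$e^{-z/2}dz$ proves (\ref{clock}).

\smallskip\noindent{\it Step 2: the alternatives.}
Let $T=\lceil\nu^{2/(4s+3)}\rceil$ and $a=C_0\rho_n/K_n$. Fix a nonzero real
$\chi\in C_c^\infty(0,1)$ with $\int\chi=0$. For $0\le j<T$ and
$\varepsilon\in\{-1,1\}^T$, put
\[
g_j(y)=aT^{-1}\chi(Ty-j),\qquad f_\varepsilon=\varphi+\sum_j\varepsilon_jg_j'.
\]
The perturbation $f_\varepsilon-\varphi$ is supported in $[0,1]$ and has zero integral and
zero mean. Its supremum is $O(a)$, its $L^2$ norm is $a\|\chi'\|_2$, and its Sobolev norm
of order $s$ is $O(aT^s)=o(1)$.

Suppose that $\|f_\varepsilon-\varphi_\sigma\|_2\le a\|\chi'\|_2$. Then $|\sigma-1|\les a$,
and integration by parts gives
$|\int(\varphi-\varphi_\sigma)(f_\varepsilon-\varphi)|\les a^2/T$. It follows that
$\inf_\sigma\|f_\varepsilon-\varphi_\sigma\|_2\ge a\|\chi'\|_2/2$ for large $n$. With
$C_0=2/\|\chi'\|_2$, all the $f_\varepsilon$ therefore lie in $\mathcal D(\rho_n/K_n)$ and
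satisfy $f_\varepsilon\le2\varphi$ for large $n$.

Let $q_x=\varphi*G_x$, and let $\Gamma(x)$ be the nonnegative definite matrix with
entries $\int(g_j'*G_x)(g_k'*G_x)/q_x$. Apply (\ref{CS}) to linear combinations of the
$g_j'$, once directly and once after moving the derivative onto the density of $G_x$.
Since $I(G_x)=I(G)/x^2$, the operator norm satisfies
\begin{equation}\label{gram}
\|\Gamma(x)\|\les a^2T^{-1}\omega(x),\qquad\omega(x)=\min\{1,(Tx)^{-2}\}.
\end{equation}
A density with finite Fisher information is bounded, so also
$\sup_yq_x(y)\les\theta(x)$.

\smallskip\noindent{\it Step 3: the second moment.}
Let $L_t^\varepsilon$ be the likelihood ratio of $\PP_{G,f_\varepsilon}$ to $\PP_0$ on
$\F_t$. For two sign vectors put $r(x)=\varepsilon^\top\Gamma(x)\varepsilon'$. By
(\ref{gram}), $|r|\les a^2$. For a constant $C$,
\[
\int\frac{(f_\varepsilon*G_x)(f_{\varepsilon'}*G_x)}{q_x}\,(1+|r|)\,dy
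\le1+r(x)+4\int q_x|r|\,dy
\le(1+|r(x)|)\,e^{C\theta(x)\|r\|_1}.
\]
Therefore
\[
L_t^\varepsilon L_t^{\varepsilon'}(1+|r(X_t)|)
\exp\Big\{-C\|r\|_1\sum_{l<t}\theta(X_l)\Big\}
\]
is a $\PP_0$-supermartingale. Fix $M\ge1$. Let $\tau$ be the minimum of $n$ and the first
$t$ with $\sum_{l<t}\theta(X_l)>M\nu$. Optional stopping gives
\[
\E_0L_\tau^\varepsilon L_\tau^{\varepsilon'}\le(1+o(1))\exp(2CM\nu\|r\|_1).
\]

Now let $\varepsilon,\varepsilon'$ be independent and uniform. Jensen's inequality for the
probability density $T\omega(x)/4$ gives
\[
\E\exp(2CM\nu\|r\|_1)\le\sup_x\E e^{|Y(x)|},\qquad
Y(x)=\frac{8CM\nu\,r(x)}{T\omega(x)}.
\]
Given $\varepsilon$, the variable $Y(x)$ is a Rademacher sum. By (\ref{gram}), its
variance is $O(M^2\nu^2a^4T^{-3})=O(M^2K_n^{-4})$, uniformly in $x$ and $\varepsilon$. By
Hoeffding's inequality the supremum tends to one. Thus the uniform mixture of the laws
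$\PP_{G,f_\varepsilon}$ has vanishing $\chi^2$ divergence from $\PP_0$ on $\F_\tau$.

The variable $\phi_n\one\{\tau=n\}+\one\{\tau<n\}$ is $\F_\tau$-measurable and dominates
$\phi_n$. So the average power of $\phi_n$ over $\varepsilon$ is at most
$\alpha+\PP_0(\tau<n)+o(1)$. By (\ref{clock}), $\PP_0(\tau<n)\les1/M$. Letting
$n\to\infty$ and then $M\to\infty$ completes the proof. \hfill$\Box$

\end{document}
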